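\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{standing}{Standing Assumption}
\newtheorem{assumption}[standing]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Two-sided scenario guarantees for chance-constrained\\ pseudomonotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scenario theory for uncertain variational inequalities certifies that a solution is unlikely to violate a new constraint. It does not certify that the solution is an equilibrium of the chance-constrained problem, namely that no alternative of small risk improves on it. We study the two requirements together, for continuous pseudomonotone mappings on a compact convex subset of $\R^n$ and closed convex uncertain constraints that have a common point in that set. The ordinary scenario solution can fail the second requirement for every sample. Moreover, a decision that no alternative of risk $\eta$ improves upon may be forced to have risk $n\eta$. We construct, from $\mathrm{poly}(n,\ln(1/\beta))/\eta$ independent scenarios, a convex feasible set whose least-norm solution has risk $O(n\eta)$ and admits no improving alternative of risk at most $\eta$, with confidence $1-\beta$ and for every distribution. The order $n$ is optimal, and a combinatorial variant comes arbitrarily close to the factor $n$ itself. When all constraints are affine, the construction gives a polytope with a polynomial-size description that lies, with high confidence, between the chance-constrained sets of levels $\eta$ and $O(n\eta)$. The certificate then covers the entire solution set of every continuous mapping. We apply the results to convex games with individual chance constraints.
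\end{abstract}

\section{Introduction}

Variational inequalities (VIs) describe equilibria in games, markets and networks \cite{FP}. Given a set $\mc{Y}\subseteq\R^n$ and a mapping $F$, the problem VI$(\mc{Y},F)$ asks for a point $x\in\mc{Y}$ with
\begin{equation}\label{eq:VI}
(y-x)^\top F(x)\ge 0\quad\text{for all } y\in\mc{Y}.
\end{equation}
A solution thus meets two requirements: it is admissible, and no admissible alternative improves on it.

Suppose that a decision must lie in a known set $\mc{X}$ and in a set $\mc{X}_\delta$ that depends on a random parameter $\delta$, whose distribution is known only through samples. The \emph{risk} of a decision, and the \emph{chance-constrained set} of level $\eta$, are
\begin{equation}\label{eq:risk}
V(x):=\Prob\{\delta\mid x\notin\mc{X}_\delta\},\qquad \mc{C}_\eta:=\{x\in\mc{X}\mid V(x)\le\eta\}.
\end{equation}
The scenario approach solves the VI under the sampled constraints and bounds the risk of the solution. This addresses the first requirement only. The second one matters as much: an agent who can lower its cost at a negligible risk has no reason to keep the strategy assigned to it. We therefore look for a point $x$ such that
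\begin{equation}\label{eq:twosided}
x\in\mc{C}_\eps\qquad\text{and}\qquad (y-x)^\top F(x)\ge0\quad\text{for all }y\in\mc{C}_\eta .
\end{equation}
The choice $\eps=\eta$ gives VI$(\mc{C}_\eta,F)$, which may have no solution because $\mc{C}_\eta$ need not be convex. We determine how large $\eps/\eta$ must be, and show how to reach this ratio from data.

\subsection{Literature review and main contributions}

Feasibility certificates for scenario VIs with a unique solution were given in \cite{PC}. Our starting point is the work of Fabiani, Margellos and Goulart \cite{FMG}, who extend them to solution sets of pseudomonotone VIs under a condition on the affine hull of those sets. Neighbourhoods of an equilibrium are certified in \cite{PFM}, and recent sharp bounds in terms of the observed complexity are in \cite{CG23,Cal}. These results control the effect of a constraint that the sample has \emph{missed}. They say nothing about low-risk alternatives that the sample has \emph{excluded}.

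In optimization, excluded alternatives are easy to handle. A minimizer over $\mc{C}_\eta$ is a fixed point of $\R^n$, and it satisfies $K$ sampled constraints with probability at least $(1-\eta)^K$. This yields the classical bounds on the optimal value \cite{CC,NS,LA,CG11}. Together with \cite{CG08}, it shows that a convex scenario program of risk $\eps$ competes, at fixed confidence, with all decisions of risk of order $\eps/n$. In a VI the best alternative depends on $F(x)$, hence on the sample, and the argument breaks down. Equilibria of chance-constrained games are known to exist under distributional assumptions that make the feasible sets convex, see, e.g., \cite{PSL}. We know of no earlier distribution-free certificate of the form \eqref{eq:twosided}.

Our contributions, under the two standing assumptions of \S2, are the following.
\begin{itemize}
\item The scenario solution can violate the inequality in \eqref{eq:twosided} for every sample of every size, even if $F$ is affine and strongly monotone (Example~\ref{ex:fail}).
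\item The smallest ratio $\eps/\eta$ for which \eqref{eq:twosided} is always solvable is exactly $n$ (Proposition~\ref{prop:exist} and Theorem~\ref{th:main}(ii)).
\item The least-norm solution of a single VI on a convex set, built from polynomially many scenarios, achieves the ratio $O(n)$ with high confidence (Theorem~\ref{th:main}(i)). The constraints may be arbitrary convex sets, for which uniform convergence arguments are unavailable \cite{BJ}. A combinatorial variant achieves any ratio larger than $n$ (Proposition~\ref{prop:sharp}).
\item For affine constraints, we obtain a polytope $\mc{D}$ of polynomial description with $\mc{C}_\eta\subseteq\mc{D}\subseteq\mc{C}_{O(n\eta)}$ with high confidence. This certifies the entire solution set and needs no monotonicity (Theorem~\ref{th:affine}).
\end{itemize}

Several ingredients come from elsewhere. Independent scenario problems are used to bound optimal values in \cite{NS,LA}, and the risk of a convex hull is bounded through Carath\'eodory's theorem in \cite{Gr}. Our union bounds are of sample compression type \cite{FW,CC}. The geometric step, Lemma~\ref{lem:select}, combines the radial isotropic position of Barthe and Forster \cite{Bar,For} with the argument by which Talagrand and Cohen and Peng subsample subspaces of $\ell_1$ \cite{Tal,CP}. Radial isotropy was used to compute centerpoints in \cite{Che}. Using a centerpoint together with the depth bound of \cite{HLO} in place of Lemma~\ref{lem:select} would give a ratio of order $n^2$.

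\subsection{Paper organization}

The problem and the main result are stated in \S2. The limits of the ordinary scenario approach and the proof of the main result occupy \S3. Affine constraints and computation are treated in \S4, and games in \S5.

\subsection{Notation}

We write $[r]:=\{1,\dots,r\}$, $t_+:=\max\{t,0\}$, $\|\cdot\|$ for the Euclidean norm, $\one$ for the vector of ones and $\conv$ for the convex hull. A mapping $F$ is pseudomonotone on $\mc{X}$ if $(y-x)^\top F(x)\ge0$ implies $(y-x)^\top F(y)\ge0$ for all $x,y\in\mc{X}$. Monotone mappings are pseudomonotone. As is customary in scenario theory, all events considered are assumed measurable.

\section{Problem statement and main result}

\subsection{Background on VIs}

\begin{lemma}[{\cite[Cor.~2.2.5, Th.~2.3.5]{FP}}]\label{lem:basic}
Let $\mc{Y}$ be nonempty, compact and convex, and let $F$ be continuous on $\mc{Y}$. The solution set of $\mathrm{VI}(\mc{Y},F)$ is nonempty and compact. It is convex if $F$ is pseudomonotone.
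\end{lemma}

For pseudomonotone $F$ there is therefore a unique solution of least norm. We denote it by $x^\star(\mc{Y})$.

\subsection{Chance-constrained VIs and scenario-based formulation}

Let $(\Delta,\mc{F},\Prob)$ be a probability space. We keep the two basic assumptions of \cite{FMG}, and do not use the one on affine hulls.

\begin{standing}\label{sa:sets}
The set $\mc{X}\subset\R^n$ is compact and convex, every $\mc{X}_\delta$ is closed and convex, and some point $x_0\in\mc{X}$ belongs to $\mc{X}_\delta$ for all $\delta\in\Delta$.
\end{standing}

\begin{standing}\label{sa:map}
The mapping $F:\mc{X}\to\R^n$ is continuous and, unless stated otherwise, pseudomonotone.
\end{standing}

By compactness, $x_0$ exists as soon as every finite set of scenarios is feasible. It need not be known. The function $V$ is lower semicontinuous by Fatou's lemma, so $\mc{C}_\eta$ is compact, and it contains $x_0$.

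\begin{definition}
A point $x$ that satisfies \eqref{eq:twosided} is an \emph{$(\eps,\eta)$-solution}. A point $y$ with $(y-x)^\top F(x)<0$ is an \emph{improving alternative} to $x$.
\end{definition}

Let $\delta_K=(\delta^{(1)},\dots,\delta^{(K)})$ be independent scenarios with distribution $\Prob$. The ordinary scenario problem is the VI on $\mc{X}_{\delta_K}:=\mc{X}\cap\bigcap_i\mc{X}_{\delta^{(i)}}$. We use the same data differently. Let $K=Lmk$, and divide the scenarios, in a fixed way, into $L$ \emph{groups}, each made of $m$ \emph{batches} of $k$ scenarios. Let $\mc{B}_{\ell,j}$ be the set of points of $\mc{X}$ that satisfy all the constraints in batch $j$ of group $\ell$, and define
\begin{equation}\label{eq:D}
\mc{H}_\ell:=\conv\bigcup_{j\in[m]}\mc{B}_{\ell,j},\qquad \mc{D}:=\bigcap_{\ell\in[L]}\mc{H}_\ell .
\end{equation}
These sets are compact and convex, and $\mc{X}_{\delta_K}\subseteq\mc{D}\subseteq\mc{X}$. The convex hull keeps a low-risk alternative available as long as one batch accepts it. The intersection removes the risky points that convexification lets in.

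\subsection{Two-sided certificates for solutions to VIs}

\begin{theorem}\label{th:main}
Let Standing Assumptions~\ref{sa:sets} and~\ref{sa:map} hold.
\begin{itemize}
\item[\rm(i)] Fix $\eta\in(0,1/4]$ and $\beta\in(0,1)$. Let $\nu:=\max\{10,\lceil n+\ln(1/\beta)\rceil\}$ and
\begin{equation}\label{eq:par}
k:=\Big\lceil\frac{\ln\nu}{2\eta}\Big\rceil,\qquad m:=\lceil5\nu^2\ln\nu\rceil,\qquad L:=8\nu ,
\end{equation}
so that $K=O(\nu^3\ln^2\nu/\eta)$. For every distribution $\Prob$,
\[
\Prob^K\{x^\star(\mc{D})\text{ is a }(3000\,n\eta,\ \eta)\text{-solution}\}\ \ge\ 1-\beta .
\]
\item[\rm(ii)] For every $n\ge1$ and $\eta\in(0,1/n]$ there is a problem, with $F$ affine and monotone, $\mc{X}$ a simplex and at most one affine inequality per scenario, that has no $(\eps,\eta)$-solution for any $\eps<n\eta$.
\end{itemize}
\end{theorem}

The inequality in \eqref{eq:twosided} is certified exactly, with no tolerance and simultaneously for all $y\in\mc{C}_\eta$. The sample size involves no Lipschitz constant, monotonicity modulus or diameter. Part (ii) concerns existence, so it binds even a method that knows $\Prob$. We have not tried to optimize the constant $3000$.

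\section{The scenario approach to chance-constrained VIs}

\subsection{Limits of the ordinary scenario approach}

The following VI steers its solution toward a direction in which only one sampled constraint blocks an improvement.

\begin{example}\label{ex:fail}
Fix $\eta\in(0,1)$ and $\kappa:=40/\eta^2$. Let $x=(u,v)\in\mc{X}:=[-2,2]^3\times[0,1]^2$, let $\delta$ be uniform on $[0,1]$, and put
\begin{align*}
\mc{X}_\delta&:=\{(u,v)\mid u_1+u_2\delta+u_3\delta^2\le0,\ \ v_1\ge\delta,\ \ v_2\ge2\delta v_1-\delta^2\},\\
F(u,v)&:=\big(u-\kappa(1,v_1,v_2),\ \ v+\kappa(u_2,u_3)\big).
\end{align*}
The linear part of $F$ is the identity plus a skew-symmetric matrix, so $F$ is strongly monotone. We may take $x_0=(0,(1,1))$.

Given any $K\ge1$ scenarios, let $t$ be the largest. The point $x=(0,(t,t^2))$ is feasible, and $F(x)=(-\kappa(1,t,t^2),(t,t^2))$. The constraint of scenario $t$ forces $u_1+u_2t+u_3t^2\le0$, $v_1\ge t$ and $v_2\ge t^2$. Hence $x$ is the unique solution of VI$(\mc{X}_{\delta_K},F)$.

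Now let $y=(u',(1,1))$ with $u':=(\eta^2/4-t^2,\,2t,\,-1)$. This point violates $\mc{X}_\delta$ only if $|\delta-t|<\eta/2$, so $V(y)\le\eta$. Yet
\[
(y-x)^\top F(x)=-\kappa\eta^2/4+t(1-t)+t^2(1-t^2)\le-9.5 .
\]
Thus the scenario solution is never an $(\eps,\eta)$-solution, whatever $K$ and $\eps$ are. Discarding scenarios does not help, as long as one remains. Since $\|y-x\|^2\le8$, we also have $(y-x)^\top F(y)<0$. In contrast, if $F$ is the gradient of a convex function, then with probability at least $(1-\eta)^K$ no $y\in\mc{C}_\eta$ satisfies this last inequality.
\end{example}

We next settle existence, using a standard form of Carath\'eodory's theorem.

\begin{lemma}\label{lem:cara}
Let $\mc{A}\subset\R^n$ be compact and contain $x_0$. Every $x\in\conv\mc{A}$ lies in $\conv\{x_0,y_1,\dots,y_n\}$ for some $y_1,\dots,y_n\in\mc{A}$. In particular, if $\mc{A}$ is a union of convex sets that all contain $x_0$, then $x$ lies in the convex hull of at most $n$ of them.
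\end{lemma}

\begin{proof}
If $x\ne x_0$, extend the segment from $x_0$ through $x$ to its last point $z$ in $\conv\mc{A}$. Then $z$ lies on a supporting hyperplane, and it is a convex combination of points of $\mc{A}$ on that hyperplane. Apply Carath\'eodory's theorem in dimension $n-1$.
\end{proof}

\begin{proposition}\label{prop:exist}
For every $\eta\ge0$ and every continuous $F$, pseudomonotone or not, an $(n\eta,\eta)$-solution exists.
\end{proposition}

\begin{proof}
Let $x$ solve VI$(\conv\mc{C}_\eta,F)$. It has no improving alternative in $\mc{C}_\eta$. Apply Lemma~\ref{lem:cara} with $\mc{A}=\mc{C}_\eta$. A constraint violated by $x$ is violated by some $y_i$, so $V(x)\le n\eta$.
\end{proof}

\subsection{Support subsamples for intersections and convex hulls}

The least-norm solution is determined by $n$ members of an intersection, and also by $n$ members of a convex hull. To prove this without uniqueness or non-degeneracy, we use the known convergence of Tikhonov regularization \cite{HM}. For $\tau>0$, let $F_\tau(x):=F(x)+\tau x$. This mapping need not be pseudomonotone.

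\begin{lemma}\label{lem:tik}
Let $\mc{Y}\subseteq\mc{X}$ be nonempty, compact and convex. If $x_\tau$ is any solution of $\mathrm{VI}(\mc{Y},F_\tau)$, then $x_\tau\to x^\star(\mc{Y})$ along every sequence $\tau\downarrow0$.
\end{lemma}

\begin{proof}
Write $x^\star=x^\star(\mc{Y})$. Pseudomonotonicity gives $(x_\tau-x^\star)^\top F(x_\tau)\ge0$. Adding $(x^\star-x_\tau)^\top F_\tau(x_\tau)\ge0$, we get $x_\tau^\top(x^\star-x_\tau)\ge0$, so $\|x_\tau\|\le\|x^\star\|$. Every cluster point solves VI$(\mc{Y},F)$ by continuity, and therefore equals $x^\star$.
\end{proof}

\begin{lemma}\label{lem:support}
Let $r\ge n$, and let $\mc{Z},\mc{Y}_1,\dots,\mc{Y}_r\subseteq\mc{X}$ be compact convex sets containing $x_0$. There are $I,J\subseteq[r]$ with $|I|=|J|=n$ such that
\begin{align}
x^\star\Big(\bigcap_{i\in[r]}\mc{Y}_i\Big)&=x^\star\Big(\bigcap_{i\in I}\mc{Y}_i\Big),\label{eq:supI}\\
x^\star\Big(\mc{Z}\cap\conv\bigcup_{j\in[r]}\mc{Y}_j\Big)&=x^\star\Big(\mc{Z}\cap\conv\bigcup_{j\in J}\mc{Y}_j\Big).\label{eq:supJ}
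\end{align}
\end{lemma}

\begin{proof}
In each case let $x_\tau$ solve the VI for $F_\tau$ on the set on the left-hand side. We show that it also solves this VI on a set of the form on the right-hand side.

For \eqref{eq:supI}, the convex set $\mc{G}:=\{y\in\mc{X}\mid(y-x_\tau)^\top F_\tau(x_\tau)<0\}$ misses $\bigcap_i\mc{Y}_i$. By Helly's theorem, at most $n+1$ of the sets $\mc{G},\mc{Y}_1,\dots,\mc{Y}_r$ have empty intersection. The set $\mc{G}$ is among them, because the others contain $x_0$. Hence $\mc{G}$ misses $\bigcap_{i\in I}\mc{Y}_i$ for some $I$ of size $n$, as required.

For \eqref{eq:supJ}, Lemma~\ref{lem:cara} gives a set $J$ of size $n$ for which $x_\tau$ belongs to the smaller set. It remains a solution there.

There are finitely many choices of $I$ or $J$, so one of them occurs along a sequence $\tau\downarrow0$. Apply Lemma~\ref{lem:tik} to both sets.
\end{proof}

\subsection{Convex hulls of batches reject risky decisions}

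A risky point is rejected by every batch with high probability. To exclude it from their convex hull, we need \emph{one} hyperplane that separates it from all the batches. We show that $O(n\ln\nu)$ violated constraints per batch suffice. The first step is an approximate form of the scaling theorem of \cite{Bar,For}.

\begin{lemma}\label{lem:scale}
Let $u_1,\dots,u_M\in\R^n$ be nonzero. There are $\omega_1,\dots,\omega_M\ge0$, not all zero, such that the orthogonal projection $\Pi$ of $\R^M$ onto the subspace
\[
\mc{W}:=\{(\omega_1u_1^\top w,\dots,\omega_Mu_M^\top w)\mid w\in\R^n\}
\]
satisfies $\Pi_{ii}\le3n/(2M)$ for all $i$.
\end{lemma}

\begin{proof}
Choose a nonempty $G\subseteq[M]$ that minimizes $\alpha:=\rank\{u_i\}_{i\in G}/|G|$. Then $\alpha\le n/M$, and any $j$ vectors indexed by $G$ have rank at least $\alpha j$. Working in the span of these vectors, define for $\xi\in\R^G$
\[
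Q(\xi):=\sum_{i\in G}e^{\xi_i}u_iu_i^\top,\qquad f(\xi):=\ln\det Q(\xi)-\alpha\sum_{i\in G}\xi_i .
\]
By the Cauchy--Binet formula, $\det Q(\xi)=\sum_Bc_B\exp(\sum_{i\in B}\xi_i)$, where $B$ ranges over the bases contained in $G$ and all $c_B>0$. Relabel so that $\xi_1\ge\dots\ge\xi_{|G|}$, and let $r_j$ be the rank of the first $j$ vectors, with $r_0=0$. The indices at which the rank increases form a basis $B$. Summation by parts gives
\[
\sum_{i\in B}\xi_i-\alpha\sum_{i\in G}\xi_i=\sum_{j<|G|}(r_j-\alpha j)(\xi_j-\xi_{j+1})\ge0 .
\]
Thus $f$ is bounded below, and being smooth it has points with arbitrarily small gradient. Put $\omega_i:=e^{\xi_i/2}$ on $G$ and $\omega_i:=0$ elsewhere. Then $\Pi_{ii}=e^{\xi_i}u_i^\top Q(\xi)^{-1}u_i=\alpha+\partial f/\partial\xi_i$ on $G$, and $\Pi_{ii}=0$ elsewhere. Choose $\xi$ where the gradient has norm at most $\alpha/2$.
\end{proof}

We use the following contraction principle \cite[Th.~4.12 and (4.20)]{LT}. If $T\subset\R^s$ is bounded, $\sigma_1,\dots,\sigma_s$ are independent uniform signs and $\theta>0$, then
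\begin{equation}\label{eq:contr}
\E\exp\Big(\theta\sup_{z\in T}\sum_{t}\sigma_t(z_t)_+\Big)\le\E\exp\Big(\theta\sup_{z\in T}\sum_{t}\sigma_tz_t\Big).
\end{equation}

\begin{lemma}\label{lem:select}
Let $u_1,\dots,u_M\in\R^n$ be nonzero. There is $a\in\R^n$ with the following property. If $1\le s\le M$ and $I$ is a uniformly random subset of $[M]$ of size $s$, then
\[
\Pr\{\exists\,w\in\R^n:\ a^\top w\ge0\text{ and }u_i^\top w<0\text{ for all }i\in I\}\le2M\,e^{-s/(50n)} .
\]
\end{lemma}

\begin{proof}
Take $\omega$, $\mc{W}$ and $\Pi$ from Lemma~\ref{lem:scale}, and set $a:=\sum_i\omega_iu_i$ and $\gamma:=3n/(2M)$. The event can only shrink when $I$ grows. We may therefore replace $I$ by independent uniform indices $i_1,\dots,i_s$, since these can be completed to a uniform subset of size $s$. Let $\mc{W}_1:=\{z\in\mc{W}\mid\sum_i|z_i|\le1\}$ and
\[
Y:=\sup_{z\in\mc{W}_1}\ \sum_{t=1}^s\Big(\frac1M\sum_{i=1}^M(z_i)_+-(z_{i_t})_+\Big).
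\]

Suppose that the event occurs, with witness $w$. We claim that some nonzero $z\in\mc{W}$ has $\sum_iz_i\ge0$ and $z_{i_t}\le0$ for all $t$. The vector $z_i=\omega_iu_i^\top w$ has these properties unless it is zero. If it is zero, then $\omega_{i_t}=0$ for all $t$, and any nonzero $z\in\mc{W}$ will do after a possible change of sign. Normalizing to $\sum_i|z_i|=1$ gives $\sum_i(z_i)_+\ge1/2$. Hence the event implies $Y\ge s/(2M)$.

Let $\theta:=1/(4\gamma)$. Symmetrization followed by \eqref{eq:contr} yields
\[
\E e^{\theta Y/2}\le\E\exp\Big(\theta\sup_{z\in\mc{W}_1}\sum_t\sigma_t(z_{i_t})_+\Big)\le\E\exp\Big(\theta\sup_{z\in\mc{W}_1}\sum_t\sigma_tz_{i_t}\Big).
\]
Since $z=\Pi z$ on $\mc{W}_1$, the last supremum is at most $\max_j|\sum_t\sigma_t\Pi_{i_tj}|$. As $\Pi$ is an orthogonal projection, $|\Pi_{ij}|\le\gamma$ and $\sum_i\Pi_{ij}^2=\Pi_{jj}\le\gamma$. Using $\cosh b\le1+0.51b^2$ for $|b|\le1/4$, we obtain
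\[
\E e^{\theta Y/2}\le2\sum_{j=1}^M\Big(\frac1M\sum_{i=1}^M\cosh(\theta\Pi_{ij})\Big)^s\le2M\exp\big(0.51\,\theta^2\gamma s/M\big).
\]
By Markov's inequality,
\[
\Pr\{Y\ge s/(2M)\}\le2M\exp\Big(-\frac{0.49\,s}{16\gamma M}\Big)\le2Me^{-s/(50n)}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cut}
Let $\eta\in(0,1/4]$, $\nu\ge\max\{10,n\}$, $k=\lceil\ln\nu/(2\eta)\rceil$ and $m\le\nu^4$. For every fixed $x\in\mc{X}$, $\ell$ and $j$:
\begin{itemize}
\item[\rm(i)] if $V(x)\le\eta$, then $\Prob^K\{x\in\mc{B}_{\ell,j}\}\ge1/\nu$;
\item[\rm(ii)] if $V(x)\ge3000\,n\eta$, then $\Prob^K\{x\in\mc{H}_\ell\}\le1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\ln(1-\eta)\ge-4\eta/3$, we have $(1-\eta)^k\ge\frac34\nu^{-2/3}\ge1/\nu$.

(ii) Put $s:=\lceil700\,n\ln\nu\rceil$. Then $kV(x)\ge2s$. By the Chernoff bound, each batch contains at least $s$ constraints violated by $x$, except with probability $e^{-s/4}$. Condition on which constraints of group $\ell$ are violated, and suppose that every batch has at least $s$ of them. Keep the first $s$ in each batch and drop all other constraints, which can only enlarge the hull.

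The $M:=ms$ retained scenarios are conditionally independent and identically distributed. Permuting them at random does not change their joint distribution. It is thus enough to fix them, and to bound the probability that $x$ is in the hull when they are assigned to the $m$ batches by a uniformly random permutation.

For a retained scenario $i$, let $u_i\neq0$ be $x$ minus the projection of $x$ onto the corresponding constraint set. Every $y$ in that set satisfies $u_i^\top(y-x)\le-\|u_i\|^2<0$. Let $a$ be given by Lemma~\ref{lem:select}. If $x$ is in the convex hull of the batches, then some batch accepts a point $y$ with $a^\top(y-x)\ge0$. The event of Lemma~\ref{lem:select} then occurs for that batch, with $w=y-x$. Consequently
\[
\Prob^K\{x\in\mc{H}_\ell\}\le me^{-s/4}+2m^2s\,e^{-s/(50n)}\le3m^2s\,\nu^{-14}\le6\nu^{-2}\le\tfrac12 ,
\]
where we used $s\le701\,\nu\ln\nu\le2\nu^4$.
\end{proof}

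\subsection{Proof of Theorem~\ref{th:main} and discussion}

For $x\in\mc{X}$, let $y(x)$ be the lexicographically smallest minimizer of $y^\top F(x)$ over $\mc{C}_\eta$. If $x$ has an improving alternative in $\mc{C}_\eta$, then $y(x)$ is one. The function $y(\cdot)$ depends on $\Prob$ but not on the sample.

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) The parameters \eqref{eq:par} satisfy the hypotheses of Lemma~\ref{lem:cut}. Write $x^\star=x^\star(\mc{D})$.

\emph{Feasibility.} For $I\subseteq[L]$ with $|I|=n$, let $x^I:=x^\star(\bigcap_{\ell\in I}\mc{H}_\ell)$. By \eqref{eq:supI}, $x^\star=x^I$ for some $I$, and this $x^I$ belongs to all the hulls. For fixed $I$, the hulls outside $I$ are independent of each other and of $x^I$. Lemma~\ref{lem:cut}(ii) gives
\[
\Prob^K\{V(x^\star)>3000\,n\eta\}\le\binom Ln2^{-(L-n)}\le(8e)^\nu\,2^{-7\nu}\le\beta/2 .
\]

\emph{Improving alternatives.} For $\ell\in[L]$ and $J\subseteq[m]$ with $|J|=n$, let
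\[
x^{\ell,J}:=x^\star\Big(\bigcap_{\ell'\ne\ell}\mc{H}_{\ell'}\ \cap\ \conv\bigcup_{j\in J}\mc{B}_{\ell,j}\Big).
\]
Suppose that $y(x^\star)$ improves on $x^\star$. Since $x^\star$ solves the VI on $\mc{D}$, there is an $\ell$ with $y(x^\star)\notin\mc{H}_\ell$. For this $\ell$, \eqref{eq:supJ} provides $J$ with $x^\star=x^{\ell,J}$. Hence $y(x^{\ell,J})$ is rejected by all the batches of group $\ell$.

For fixed $(\ell,J)$, the $m-n$ batches of group $\ell$ outside $J$ are independent of each other and of $y(x^{\ell,J})\in\mc{C}_\eta$. By Lemma~\ref{lem:cut}(i), the probability that $x^\star$ has an improving alternative in $\mc{C}_\eta$ is at most
\begin{equation}\label{eq:dev}
L\binom mn\Big(1-\frac1\nu\Big)^{m-n}\le8e\,\nu^{1+4n-5\nu}=8e\,\nu^{1-\nu}\,\nu^{-4(\nu-n)}\le\beta/2 .
\end{equation}
The last step uses $\nu\ge10$ and $\nu-n\ge\ln(1/\beta)$. Adding the two bounds proves (i).

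(ii) Let $\mc{X}:=\{x\ge0\mid\one^\top x\le1\}$. For each $j\in[n]$, the constraint is $x_j\le0$ with probability $\eta$. With the remaining probability there is no constraint. Then $x_0=0$ and $V(x)=\eta\,|\{j\mid x_j>0\}|$. The set $\mc{C}_\eta$ contains all vertices of $\mc{X}$, so every $(\eps,\eta)$-solution solves VI$(\mc{X},F)$. It remains to choose $F$ so that every solution has $n$ positive coordinates.

For even $n$, let $F(x):=A(x-c)$, with $A$ skew-symmetric and invertible and $c$ interior to $\mc{X}$. Then $(y-x)^\top F(x)=(y-c)^\top F(x)$. This is nonnegative for all $y\in\mc{X}$ only if $F(x)=0$, that is, $x=c$.

For odd $n$, let $c:=\one/n$ and $F(x):=A(x-c)-\one$, with $A$ skew-symmetric with kernel $\R\one$. Testing a solution $x$ against $y=c$ gives $\one^\top x=1$. Testing it against all $y\in\mc{X}$ with $\one^\top y=1$ gives $(y-c)^\top A(x-c)\ge0$. As $A(x-c)$ is orthogonal to $\one$, it vanishes, and again $x=c$.
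\end{proof}

In these examples $(y-x)^\top F(y)=(y-x)^\top F(x)$, so replacing $F(x)$ by $F(y)$ in \eqref{eq:twosided} would not lower the ratio. The logarithm in the batch size $k$ is what keeps the ratio of order $n$. It pays for the logarithm in Lemma~\ref{lem:select}, and it costs only a polynomial increase in the number of batches.

If a compact description of the feasible set is not required, the exact threshold of Proposition~\ref{prop:exist} can be approached from data.

\begin{proposition}\label{prop:sharp}
Let $\eta\in(0,1/4]$, $\rho\in(0,1]$, $\beta\in(0,1)$, and suppose that
\[
\rho^2\eta K\ge12\big(n^2\ln(K+1)+\ln(2/\beta)\big).
\]
Let $\widehat{\mc{D}}$ be the convex hull of the points of $\mc{X}$ that violate at most $r:=\lfloor(1+\rho)\eta K\rfloor$ of the $K$ sampled constraints. With probability at least $1-\beta$, $x^\star(\widehat{\mc{D}})$ is a $((1+4\rho)n\eta,\ \eta)$-solution.
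\end{proposition}

\begin{proof}
For $B\subseteq[K]$ write $\mc{X}_B:=\mc{X}\cap\bigcap_{i\in B}\mc{X}_{\delta^{(i)}}$, so that $\widehat{\mc{D}}=\conv\bigcup_{|B|=K-r}\mc{X}_B$. Let $x_\tau$ solve VI$(\widehat{\mc{D}},F_\tau)$. By Lemma~\ref{lem:cara}, it lies in the convex hull of $n$ of these sets, $\mc{X}_{B_1},\dots,\mc{X}_{B_n}$. The Helly argument of Lemma~\ref{lem:support} gives $T_j\subseteq B_j$ with $|T_j|\le n$ such that $(y-x_\tau)^\top F_\tau(x_\tau)\ge0$ on $\mc{X}_{T_j}$. So $x_\tau$ also solves the VI for $F_\tau$ on $\conv\bigcup_j\mc{X}_{T_j}$. Take a sequence $\tau\downarrow0$ along which all $B_j$ and $T_j$ are constant. By Lemma~\ref{lem:tik}, $x^\star(\widehat{\mc{D}})$ equals $x^T:=x^\star(\conv\bigcup_j\mc{X}_{T_j})$. It satisfies all constraints in $\bigcap_jB_j$, so it violates at most $nr$ sampled constraints.

There are at most $(K+1)^{n^2}$ tuples $T=(T_1,\dots,T_n)$. Fix one, and condition on its scenarios, whose number is at most $n^2\le\rho\eta K/2$. If $x^T=x^\star(\widehat{\mc{D}})$ and $y(x^T)$ improves on it, then $y(x^T)\notin\widehat{\mc{D}}$. It then violates more than $(1+\rho/2)\eta K$ of the other constraints. By the Chernoff bound this has probability at most $e^{-\rho^2\eta K/12}$.

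If $V(x^T)>(1+4\rho)n\eta$, the number of other constraints that $x^T$ violates is binomial, with mean at least
\[
(1+4\rho)(1-\rho/8)\,n\eta K\ge(1+3\rho)\,n\eta K .
\]
The probability that this number is at most $nr\le(1+\rho)n\eta K$ does not exceed $e^{-\rho^2n\eta K/2}$. A union bound over $T$ completes the proof.
\end{proof}

\section{The case of affine constraints: certifying the entire solution set}

\subsection{A two-sided polyhedral approximation}

Theorem~\ref{th:main} certifies one solution. With affine constraints, the set $\mc{D}$ itself can be certified.

\begin{assumption}\label{ass:affine}
We have $\mc{X}=\{x\mid Cx\le d\}$ with $p_0$ inequalities, and $\mc{X}_\delta=\{x\mid A(\delta)x\le b(\delta)\}$ with $p$ inequalities.
\end{assumption}

\begin{theorem}\label{th:affine}
Let Standing Assumption~\ref{sa:sets} and Assumption~\ref{ass:affine} hold. Fix $\eta\in(0,1/4]$ and $\beta\in(0,1)$, and set
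\[
\nu:=\max\Big\{10,\Big\lceil n+\ln\frac{p_0+p}{\eta\beta}\Big\rceil\Big\},\quad k:=\Big\lceil\frac{\ln\nu}{2\eta}\Big\rceil,\quad m:=10\nu^3,\quad L:=25\nu^4 .
\]
With probability at least $1-\beta$,
\begin{equation}\label{eq:sandwich}
\mc{C}_\eta\ \subseteq\ \mc{D}\ \subseteq\ \mc{C}_{3000n\eta}.
\end{equation}
On this event, for every continuous $F$, the solution set of $\mathrm{VI}(\mc{D},F)$ is nonempty and consists of $(3000\,n\eta,\eta)$-solutions.
\end{theorem}

\begin{proof}
We use the following inequality \cite[App.~A2]{BEHW}. Suppose that a class of events, each of probability at least $\alpha$, induces at most $\Gamma$ membership patterns on any $2t$ outcomes, where $t\ge8/\alpha$. Then some event of the class contains none of $t$ independent draws with probability at most $2\Gamma\,2^{-\alpha t/2}$. We also use that the points of $\R^n$ induce at most $(h+1)^n$ patterns of membership in $h$ closed halfspaces.

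Each batch is described by $q:=p_0+kp\le\nu e^\nu$ inequalities, and Lemma~\ref{lem:cut} applies because $m\le\nu^4$.

For the first inclusion, a draw is a batch, and the events are ``the batch accepts $y$'', for $y\in\mc{C}_\eta$. We may take $\alpha=1/\nu$, $t=m$ and $\Gamma=(2mq+1)^n\le e^{3n\nu}$. Summing over the groups,
\[
\Prob^K\{\mc{C}_\eta\not\subseteq\mc{D}\}\le2Le^{3n\nu}2^{-5\nu^2}\le50\nu^4e^{-0.4\nu^2}e^{-3\nu(\nu-n)}\le\beta/2 .
\]

For the second inclusion, a draw is a group, and the events are ``the hull excludes $x$'', for $x\in\mc{X}$ with $V(x)>3000\,n\eta$. Here $\alpha=1/2$ and $t=L$. A hull is a polytope with at most $v:=mq^n\le e^{2.25\nu^2}$ vertices. It is therefore an intersection of at most $v^n+2n$ closed halfspaces, and we may take $\Gamma=(8Lv^n)^n\le e^{3\nu^4}$. The failure probability is at most $2e^{3\nu^4}2^{-L/4}\le2e^{-\nu^4}\le\beta/2$.

The last claim follows from \eqref{eq:sandwich} and Lemma~\ref{lem:basic}.
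\end{proof}

The order of the factor in \eqref{eq:sandwich} cannot be improved. In the example of Theorem~\ref{th:main}(ii), any convex set containing $\mc{C}_\eta$ contains a point of risk $n\eta$.

\subsection{Computational aspects}

The convex hulls in \eqref{eq:D} never have to be enumerated. By the standard disjunctive formulation \cite{Bal}, $x\in\mc{D}$ if and only if there are $z_{\ell,j}\in\R^n$ and $\lambda_{\ell,j}\ge0$ such that
\[
x=\sum_{j}z_{\ell,j},\qquad\sum_j\lambda_{\ell,j}=1,\qquad z_{\ell,j}\in\lambda_{\ell,j}\mc{B}_{\ell,j}\qquad\text{for all }\ell\text{ and }j .
\]
These conditions are convex, they involve $Lm(n+1)$ auxiliary variables, and each scenario appears once. Under Assumption~\ref{ass:affine}, the last one reads $Cz_{\ell,j}\le\lambda_{\ell,j}d$ and $A(\delta)z_{\ell,j}\le\lambda_{\ell,j}b(\delta)$ for every $\delta$ in the batch. The set $\mc{D}$ of Theorem~\ref{th:affine} is thus the projection of a polytope whose description has size polynomial in $n$, $p_0$, $p$, $1/\eta$ and $\ln(1/\beta)$. The lifted mapping $(x,z,\lambda)\mapsto(F(x),0,0)$ is monotone or pseudomonotone whenever $F$ is, so standard VI algorithms apply.

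Theorem~\ref{th:affine} also covers inexact solvers. Suppose that \eqref{eq:sandwich} holds and that $x\in\mc{D}$ satisfies $(y-x)^\top F(x)\ge-\zeta$ on $\mc{D}$. Then $V(x)\le3000\,n\eta$, and the same inequality holds on $\mc{C}_\eta$.

\section{Application to games with chance constraints}

\subsection{Uncertain games and scenario-based formulation}

Consider $N$ agents. Agent $i$ chooses $x_i\in\mc{X}^i\subset\R^{n_i}$ and has a continuously differentiable cost $J_i(x_i,x_{-i})$ that is convex in $x_i$. Let $F$ stack the gradients $F_i:=\nabla_{x_i}J_i$.

If the uncertain constraints are shared, Theorems~\ref{th:main} and~\ref{th:affine} apply as they stand. At an $(\eps,\eta)$-solution, convexity shows that no agent gains from a unilateral change that leads to a profile of risk at most $\eta$.

Suppose instead that agent $i$ has its own constraint $x_i\in\mc{X}^i_\delta$, which satisfies Standing Assumption~\ref{sa:sets} in $\R^{n_i}$, and let $V_i$ be its risk. The ratio then depends only on the agent's own dimension. Each agent builds a set $\mc{D}^i$ as in \eqref{eq:D}, from scenarios independent of those of the others, with $n_i$ and $\beta/N$ in place of $n$ and $\beta$. The \emph{sampled game} has strategy sets $\mc{D}^i$. Its Nash equilibria are the solutions of VI$(\prod_i\mc{D}^i,F)$.

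\begin{corollary}\label{cor:game}
Fix $\eta\in(0,1/4]$ and $\beta\in(0,1)$. With probability at least $1-\beta$, the inequalities
\[
V_i(x_i)\le3000\,n_i\eta,\qquad J_i(x_i,x_{-i})\le J_i(y_i,x_{-i})\ \text{ for all }y_i\in\mc{X}^i\text{ with }V_i(y_i)\le\eta,
\]
hold for all agents $i$:
\begin{itemize}
\item[\rm(i)] at the least-norm equilibrium of the sampled game, if $F$ is pseudomonotone and the parameters are those of Theorem~\ref{th:main};
\item[\rm(ii)] at every equilibrium of the sampled game, if each agent's constraints satisfy Assumption~\ref{ass:affine} and the parameters are those of Theorem~\ref{th:affine}.
\end{itemize}
\end{corollary}

\begin{proof}
Part (ii) is \eqref{eq:sandwich} for each agent, with a union bound.

For (i), fix $i$ and condition on the scenarios of the other agents. A point solves a VI on a product set if and only if each of its blocks satisfies the corresponding inequality. In the proof of Lemma~\ref{lem:support} we may therefore apply Helly's theorem and Lemma~\ref{lem:cara} in $\R^{n_i}$, leaving the other factors unchanged. It follows that the least-norm equilibrium is preserved if agent $i$ keeps only $n_i$ suitable hulls, or only $n_i$ suitable batches in any given hull.

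The proof of Theorem~\ref{th:main}(i) now applies with $n_i$, $V_i$ and $F_i$. With probability at least $1-\beta/N$, it gives the risk bound and $(y_i-x_i)^\top F_i(x)\ge0$ whenever $V_i(y_i)\le\eta$. Convexity of $J_i$ and a union bound over $i$ conclude the proof.
\end{proof}

\subsection{Two illustrative games}

Both obstacles met in \S3 arise with two agents. First, the mapping of Example~\ref{ex:fail} belongs to the game
\[
J_1=\tfrac12\|u\|^2-\kappa(u_1+u_2v_1+u_3v_2),\qquad J_2=\tfrac12\|v\|^2+\kappa(u_1+u_2v_1+u_3v_2).
\]
At the ordinary scenario equilibrium, the first agent can switch to $u'$, at an individual risk of at most $\eta$, and lower its cost by at least $10-3=7$. This happens for every sample.

Second, give each of two agents a copy of the simplex and of the constraints from the proof of Theorem~\ref{th:main}(ii), in dimension $n_1=n_2$. Let $J_1=-J_2=(x_1-c)^\top(x_2-c)$, with $c$ interior to the simplex. Every vertex has individual risk at most $\eta$, and each cost is affine in the agent's own decision. A profile that resists all such deviations is therefore a saddle point on the product of the simplices, and the only saddle point is $(c,c)$. There each agent has risk $n_i\eta$. The dependence on $n_i$ in Corollary~\ref{cor:game} is thus necessary already in zero-sum games.

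\section{Concluding remarks}

For VIs, a feasibility certificate does not make the scenario solution an equilibrium of the chance-constrained problem. Under our standing assumptions, excluding all improving alternatives of risk $\eta$ costs a factor $n$ in risk in the worst case. Polynomially many scenarios suffice to attain this factor, up to an absolute constant, by solving one VI on an explicitly described convex set.

Some questions remain. The constant $3000$ and the polynomial sample sizes are too large for direct numerical use, and we do not claim that the dependence of the sample size on $n$ is optimal. For general convex constraints we certify only the least-norm solution of a pseudomonotone VI. We have not decided whether the solutions provided by Proposition~\ref{prop:exist} can then be found from data for an arbitrary continuous mapping.

\end{document}
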